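# How many normal terms does a multivariate saddlepoint tail approximation need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saddlepoint approximations to the joint tail probability of a $d$-dimensional sample mean are sums of terms built from multivariate normal probabilities. We bound the number of terms needed for the relative error to vanish uniformly, for distributions with a bounded density and a cumulant generating function. Each term has analytic parameters and functionally independent arguments, and its coefficients are arbitrary functions of the ordinate times powers of $\sqrt n$. Suppose that the components are uncorrelated and that all third cumulants with three distinct indices are nonzero. Then one term suffices within $o(n^{1/6})$ standard deviations of the mean. The least number has order $2^d/d^2$ from $n^{1/6}$ to $o(n^{1/4})$ standard deviations, has order $2^d/d$ from $n^{1/4}$ to $o(n^{1/2})$, and is $2^dd^{-o(1)}$ on a small fixed neighborhood of the mean. In the third range it is exactly $2^{d-1}/d$ when $d$ is a power of two, and an optimal formula is indexed by the extended Hamming code. The upper bounds need no condition on correlations or third cumulants.

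## 1. Introduction

Let $\bar X$ be the mean of $n$ independent copies of a random vector in $\mathbf R^d$ with mean zero, covariance matrix $\Sigma$, third cumulants $\kappa_{ijk}$, a bounded density, and a cumulant generating function $K$ that is finite near zero. We study approximations to
$$P_n(x)=P(\bar X_1\ge x_1,\dots,\bar X_d\ge x_d),$$
with $d$ fixed and $n\to\infty$. We ask how short such an approximation can be if its relative error is to tend to zero over a given range of $x$.

The normal approximation is the shortest. Its relative error tends to zero within $o(n^{1/6})$ standard deviations of the mean. Multivariate results of this Cramér type go back to [16].

For $d=1$, [10] gave a formula with one normal tail probability and its derivative. It has relative error $O(n^{-1})$ on a fixed neighborhood of the mean, and the same expression applies on both sides of the mean.

[12] used exponential tilting followed by an Edgeworth expansion, and [8] extended this to arbitrary $d$. The expansion requires a positive saddlepoint, so other ordinates must be reached by reflection.

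[17] extended the formula of [10] to $d=2$. [9] proposed an extension to every $d$ with no positivity constraint. It splits the inversion integral into $2^d$ parts and keeps $d+1$ of them, and a relative error of $O(n^{-1})$ is stated, uniformly over a compact set.

[1] treats related integrals with poles on hyperplanes, including some transitions between asymptotic regimes. We know of no earlier lower bound on the number of terms in a tail approximation.

We show that, within a class containing the formula of [9], the number of terms must in general grow exponentially with $d$ as soon as the range exceeds that of the normal approximation. The underlying reason is combinatorial. The point that dominates the tail probability, in the sense of [11], can lie on any of the $2^d$ faces of the orthant, and these faces correspond to the vertices of a cube. One normal distribution can be fitted to a Hamming ball of radius two in this cube, but in general to no set with more vertices. As the range widens, the formula must cover first the vertices, then the edges, and then longer paths.

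Section 2 states the results and develops the estimates common to both bounds. Section 3 constructs the approximations, Section 4 proves the lower bounds, and Section 5 gives three examples.

## 2. Multivariate framework

Let $U=\{1,\dots,d\}$. Sets used as subscripts select subvectors and principal submatrices. Write $\bar\Phi(y;\Gamma)=P(Z\ge y)$ for $Z\sim N(0,\Gamma)$, with value 1 in dimension zero, and write $\phi(\cdot;\Gamma)$ for the density. Conditional covariance matrices are written $\Gamma_{B|L}$, and $y_{B|L}=y_B-\Gamma_{BL}\Gamma_L^{-1}y_L$.

A *normal term* is a finite sum
$$e^{-na(x)}\sum_{T,\alpha,l}c_{T\alpha l}(x)\,n^{l/2}\,(\partial^\alpha\bar\Phi)\big(\sqrt n\,y_T(x);\Gamma_T(x)\big)\tag{2.1}$$
over sets $T\subseteq\{1,\dots,m\}$, multi-indices $\alpha$ and integers $l$. We require that:

- the scalar $a$, the $m$-vector $y$ and the symmetric matrix $\Gamma$ are real analytic near zero;
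- $y(0)=0$, the Jacobian $y'(0)$ has rank $m$, and $\Gamma(0)$ is positive definite;
- none of $a,y,\Gamma,c_{T\alpha l}$ depends on $n$.

The coefficients $c_{T\alpha l}$ are arbitrary real functions, possibly discontinuous or unbounded. Thus one term may use all margins of one normal distribution, with Edgeworth corrections of any fixed order. Some regularity of $a,y,\Gamma$ is needed, since otherwise a formula given by cases would count as one term.

For a positive sequence $R=(R_n)$, let $N(R)$ be the least number of normal terms whose sum $A_n$ satisfies
$$\sup_{\sqrt n|x|\le R_n}|A_n(x)/P_n(x)-1|\to0.$$
Let $N_*$ be the least number for which the convergence is uniform on some fixed neighborhood of zero.

**Theorem 1.** *Under the assumptions of Section 1:*

1. *If $R_n=o(n^{1/6})$, then $N(R)=1$.*
2. *If $R_n=o(n^{1/4})$, then $N(R)\le16\cdot2^d/d^2$.*
3. *If $R_n=o(n^{1/2})$, then $N(R)\le2^{d-1-\lfloor\log_2d\rfloor}$. This number of terms gives relative error $O(|x|+n^{-1/2})$ uniformly near zero.*
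4. *$N_*\le2^d$. This number of terms gives relative error $O(n^{-1})$ uniformly near zero.*

Parts 1 and 4 use classical arguments and are included for comparison.

**Theorem 2.** *Suppose also that $d\ge3$, that $\Sigma$ is diagonal, and that $\kappa_{ijk}\ne0$ whenever $i,j,k$ are distinct. Let $\varepsilon>0$.*

1. *If $R_n\ge\varepsilon n^{1/6}$ for all $n$, then $N(R)\ge2^d/\{1+d(d+1)/2\}$.*
2. *If $R_n\ge\varepsilon n^{1/4}$ for all $n$, then $N(R)\ge2^{d-1}/d$.*
3. *$N_*\ge2^{d-p}p!/(p!+d-p)$ for every integer $p$ with $2\le p\le d$.*

*Part 1 also holds for arbitrary $\Sigma$, provided that the array $\kappa$ lies outside a finite union of proper linear subspaces depending only on $\Sigma$.*

Theorem 1(3) and Theorem 2(2) agree exactly when $d$ is a power of two. The least $p$ with $p!\ge d$ gives $N_*\ge2^{d-p-1}=2^dd^{-O(1/\log\log d)}$, and we do not close the remaining gap to $2^d$. These results count the terms in a formula. They do not bound the cost of one evaluation, since many coefficients may vanish at a given ordinate.

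Let $I$ be the Legendre transform of $K$. We use the standard saddlepoint density approximation [4, 7]: uniformly for $v$ near zero, $\bar X$ has density
$$(n/2\pi)^{d/2}\,|I''(v)|^{1/2}e^{-nI(v)}\{1+O(n^{-1})\}.\tag{2.2}$$
Also, $P(|\bar X|>\delta)$ is exponentially small for each $\delta>0$.

Call an analytic function $f(x,\xi)$ near the origin a *phase* if
$$f(x,\xi)=\tfrac12(x+\xi)^{\mathrm T}\Sigma^{-1}(x+\xi)+O(|x|^3+|\xi|^3).$$
For $S\subseteq U$, let $\xi^S(x)$ be the local minimizer subject to $\xi_S=0$, and let $f_S(x)$ be the minimum. Put
$$\omega_k^S(x)=\begin{cases}(\partial f/\partial\xi_k)(x,\xi^S(x)),&k\in S,\\ \xi_k^S(x),&k\notin S.\end{cases}$$
The linear part of $\omega^S$ has blocks $\Sigma_S^{-1}x_S$ and $\Sigma_{S^cS}\Sigma_S^{-1}x_S-x_{S^c}$. Hence $\omega^S$ is an analytic coordinate system near zero. By the Kuhn–Tucker conditions for minimizing over $\xi\ge0$, every small $x$ satisfies $\omega^S(x)\ge0$ for some $S$.

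**Lemma 2.1.** *For any phase, if $S'=S\triangle\{k\}$, then*
$$\omega^{S'}=\omega^S+\omega_k^S\,b,\qquad f_{S'}=f_S+(\omega_k^S)^2\,e,$$
*with an analytic vector $b$ and an analytic scalar $e$. Their values at zero are the same for all phases, and $e(0)\ne0$.*

*Proof.* On the smooth hypersurface $\omega_k^S=0$, the two minimizers coincide. There $\omega^{S'}=\omega^S$, and $f_{S'}$ and $f_S$ have the same value and the same gradient $\partial_xf(x,\xi^S)$. This proves both divisibility statements. The values at zero depend only on the quadratic part of $f$. For that part, $e(0)=1/(2\Sigma_{k|S})$ if $k\notin S$, and $e(0)=-\Sigma_{k|S'}/2$ if $k\in S$. ∎

From now on, $\xi^S$ and $\omega^S$ refer to the phase $I(x+\xi)$. Its minima are
$$I_S(x)=\max_{\tau:\ \tau_{S^c}=0}\{\tau^{\mathrm T}x-K(\tau)\},\tag{2.3}$$
so $2nI_S$ is the likelihood ratio statistic for the margin $S$. Put $\Sigma^S(x)=I''(x+\xi^S(x))^{-1}$ and
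$$\Psi_S(\zeta;\Gamma)=\int_{h_S\ge0,\ h_{S^c}\ge-\zeta_{S^c}}e^{-\zeta_S^{\mathrm T}h_S}\phi(h;\Gamma)\,dh.$$

**Lemma 2.2.** *Uniformly for $\Gamma$ near $\Sigma$ and $\zeta$ with all entries at least $-1$,*
$$|\partial_{\zeta_k}\log\Psi_S|\le C/(2+\zeta_k),\qquad|\partial_\Gamma\log\Psi_S|\le C.\tag{2.4}$$
*Uniformly for small $x$ with $\omega^S(x)\ge0$,*
$$P_n(x)=e^{-nI_S(x)}\,\Psi_S\big(\sqrt n\,\omega^S(x);\Sigma^S(x)\big)\{1+O(n^{-1/2})\}.\tag{2.5}$$
*The relative error becomes $O(n^{-1})$ if the integrand of $\Psi_S$ is multiplied by $1+n^{-1/2}p_x(h)$, for a suitable cubic polynomial $p_x$.*

*Proof.* Let $\Pi=\prod_{k\in S}(2+\zeta_k)^{-1}$. Restricting the integral to $0\le h_k\le(2+\zeta_k)^{-1}$ for $k\in S$, and $1\le h_k\le2$ otherwise, gives $\Psi_S\ge c\Pi$.

Conversely, a fixed polynomial in $|h|$ times $\exp(-\zeta_S^{\mathrm T}h_S-c|h|^2)$ has integral $O(\Pi)$ over the domain. An extra factor $h_k$ with $k\in S$ gives $O(\Pi/(2+\zeta_k))$. For $k\notin S$, the derivative in $\zeta_k$ is a boundary integral of size $O(\Pi e^{-c\zeta_k^2})$. This proves (2.4).

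In (2.2), substitute $v=x+\xi^S+h/\sqrt n$, and put $\zeta=\sqrt n\,\omega^S$. On a small fixed ball, strong convexity gives
$$nI(v)-nI_S-\zeta_S^{\mathrm T}h_S\ge c|h|^2.$$
Taylor's theorem therefore writes the density in $h$ as
$$e^{-nI_S-\zeta_S^{\mathrm T}h_S}\Big[\phi(h;\Sigma^S)\{1+n^{-1/2}p_x(h)\}+O\big(n^{-1}(1+|h|^6)e^{-c|h|^2}\big)\Big],$$
where $p_x$ has bounded coefficients. Integrate using the preceding bounds. For sufficiently small $x$, the contributions from outside the ball are exponentially small relative to $e^{-nI_S}\Pi$. ∎

## 3. Multivariate distribution approximation from codes

A phase that is quadratic in $\xi$ has the form
$$q(x,\xi)=a(x)+\tfrac12(y(x)+\xi)^{\mathrm T}\Gamma(x)^{-1}(y(x)+\xi),$$
with $y(x)=x+O(|x|^2)$ and $\Gamma(0)=\Sigma$. Write $\tilde\omega^S$ for its coordinates. Translating the variable of integration gives, for every $S$,
$$e^{-na}\,\bar\Phi(\sqrt n\,y;\Gamma)=e^{-nq_S}\,\Psi_S(\sqrt n\,\tilde\omega^S;\Gamma).\tag{3.1}$$
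The left side is a normal term. We choose $q$ by matching critical values, a principle that goes back to [3].

**Lemma 3.1.** *For each $C\subseteq U$ there is a phase $q$, quadratic in $\xi$, such that $q_S=I_S$ whenever $|S\triangle C|\le2$.*

*Proof.* Take the partial Legendre transform
$$H(x,p)=\min_{\xi:\ \xi_C=p_C}\Big\{I(x+\xi)-\sum_{k\notin C}p_k\xi_k\Big\}.$$
Its derivative in $p_k$ is $\partial_kI$ for $k\in C$ and $-\xi_k$ otherwise. Consequently the stationary value of $H$ on $\{p:p_{D^c}=0\}$ is $I_{C\triangle D}$.

The Hessian $M$ of $H$ in $p$ at the origin is positive definite on $C$ and negative definite on $C^c$. All its principal submatrices are therefore nonsingular. The vector $g(x)=\partial_pH(x,0)$ has entries $\pm\omega_k^C$.

It suffices to find an analytic symmetric matrix $\tilde M(x)$, with $\tilde M(0)=M$, such that
$$H(x,0)+g^{\mathrm T}p+\tfrac12p^{\mathrm T}\tilde Mp$$
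has the same stationary values as $H$ on all coordinate lines and planes. The inverse transform then gives $q$.

By Lemma 2.1, $I_{C\triangle\{i\}}-I_C=-g_i^2/(2m_i)$ with $m_i$ analytic. Comparison of quadratic parts gives $m_i(0)=M_{ii}$. Set $\tilde M_{ii}=m_i$.

For $i\ne j$, put $V=I_{C\triangle\{i,j\}}-I_C$. The entry $\mu=\tilde M_{ij}$ must solve
$$2V(m_im_j-\mu^2)+m_jg_i^2-2\mu g_ig_j+m_ig_j^2=0.$$
As an identity between analytic functions, this is equivalent to
$$(2V\mu+g_ig_j)^2=(g_i^2+2m_iV)(g_j^2+2m_jV).\tag{3.2}$$

Let a superscript $0$ denote the lowest homogeneous part. By Lemma 2.1, each factor on the right of (3.2) is a square times a nonvanishing function. Also, (3.2) holds for the lowest parts with $\mu=M_{ij}$. The right side is therefore $\Delta^2$ for an analytic $\Delta$ with $\Delta^0=2M_{ij}V^0+g_i^0g_j^0$.

Now $V$ divides $(\Delta-g_ig_j)(\Delta+g_ig_j)$. The quadratic form $V^0$ in $g_i^0,g_j^0$ has both diagonal coefficients nonzero. It is thus coprime to $g_i^0g_j^0$, and hence to
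$$(\Delta+g_ig_j)^0=2M_{ij}V^0+2g_i^0g_j^0.$$
So $V$ and $\Delta+g_ig_j$ have no common factor in the ring of convergent power series. This ring has unique factorization, and therefore $\mu=(\Delta-g_ig_j)/(2V)$ is analytic. It solves (3.2), and $\mu(0)=M_{ij}$. ∎

*Proof of Theorem 1.* For each small $x$, select $S$ with $\omega^S(x)\ge0$. Every quadratic phase satisfies
$$q_S-I_S=O(|x|^3),\qquad\tilde\omega^S-\omega^S=O(|x|^2),\qquad\Gamma-\Sigma^S=O(|x|).$$
By Lemma 2.2, when $\sqrt n|x|^2$ is small, the logarithm of the ratio of (3.1) to $P_n(x)$ is
$$n(I_S-q_S)+O(\sqrt n|x|^2+|x|+n^{-1/2}).\tag{3.3}$$
This proves part 1.

For part 2, take a family of sets, called codewords, such that every $S$ is within Hamming distance two of a codeword. At $x$, select such a codeword $C$ and use the term from Lemma 3.1. The coefficient of each term is the indicator that its codeword was selected. The first summand in (3.3) then vanishes, and the rest tends to zero.

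To obtain the family, split $U$ into parts of sizes $d_1,d_2$ differing by at most one. On each part use a Hamming code [6] of the largest length $2^{\ell_i}-1\le d_i$, leaving the other coordinates free. The product has covering radius at most two and size
$$2^{d-\ell_1-\ell_2}\le\frac{4\cdot2^d}{(d_1+1)(d_2+1)}\le\frac{16\cdot2^d}{d^2}.$$

For part 3, let $\ell=\lfloor\log_2d\rfloor$. Label the coordinates by vectors $b_k\in\mathbf F_2^\ell$, using every vector at least once. The codewords are the sets $C$ with $|C|$ even and $\sum_{k\in C}b_k=0$. There are $2^{d-\ell-1}$ of them, and every set of odd size is at distance one from a codeword. For $d=2^\ell$ this is the extended Hamming code.

Given $x$ and $S$, let $j$ minimize $\omega_j^S(x)$. Let $S'$ be whichever of $S$ and $S\triangle\{j\}$ has odd size, and use the term of a codeword adjacent to $S'$. The minima of its phase agree with those of $I$ at $S'$ and at all neighbors of $S'$. In particular $q_S=I_S$. The second identity of Lemma 2.1, together with equality of linear parts, gives
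$$\tilde\omega_k^{S'}=\omega_k^{S'}\{1+O(|x|)\}\qquad\text{for every }k.$$
If $S\ne S'$, apply the first identity of that lemma, first from $S'$ to $S$ and then from $S$ to $S'$:
$$|\tilde\omega_k^S-\omega_k^S|\le C_1|x|\big(|\omega_k^{S'}|+|\omega_j^{S'}|\big)\le C_2|x|\big(\omega_k^S+\omega_j^S\big)\le2C_2|x|\,\omega_k^S.$$
In either case $\tilde\omega_k^S=\omega_k^S\{1+O(|x|)\}$. Equations (2.4), (2.5) and (3.1) give relative error $O(|x|+n^{-1/2})$.

For part 4, use the corrected form of (2.5) for each $S$. A polynomial times a normal density is a linear combination of derivatives of that density. Each of these $2^d$ expressions is therefore one normal term, whose phase is the second-order Taylor polynomial of $I(x+\xi)$ at $\xi^S$. ∎

## 4. Lower bounds

For a normal term, define its *multipliers* and *exponents* by
$$t^T=\Gamma_T^{-1}y_T,\qquad F_T=a+\tfrac12y_T^{\mathrm T}\Gamma_T^{-1}y_T.$$
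By the rank condition, every entry of every $t^T$ has nonzero gradient near zero. We first show that the exponents of an accurate formula must reproduce chains of the functions $I_S$, whatever cancellation occurs between terms. We then count the chains that one term can reproduce.

### 4.1. Iterated normal integrals

Let $\mathbf K$ be the field of real convergent Laurent series in $r$ with finitely many negative powers. A *chain* is a sequence $\lambda=(\lambda_0,\dots,\lambda_k)$ in $\mathbf K$ whose successive differences are power series with positive constant terms. Define functions of $s$ by $E(\lambda_0)=e^{-\lambda_0s^2}$ and
$$E(\lambda_0,\dots,\lambda_k)(s)=e^{-\lambda_0s^2}\int_0^se^{\lambda_0\sigma^2}E(\lambda_1,\dots,\lambda_k)(\sigma)\,d\sigma.$$
Thus
$$(\partial_s+2\lambda_0s)E(\lambda_0,\dots,\lambda_k)=E(\lambda_1,\dots,\lambda_k),\tag{4.1}$$
with right side zero when $k=0$.

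Normal tail probabilities along a ray are combinations of these functions. For $\theta\in\mathbf R^B$ and $L\subseteq B$, put
$$\gamma_L=\tfrac12\theta_L^{\mathrm T}\Gamma_L^{-1}\theta_L,\qquad G_L(s)=e^{-\gamma_Ls^2}\,\bar\Phi\big(s\theta_{B\setminus L|L};\Gamma_{B\setminus L|L}\big).$$
Let $w_{l|L}=\theta_{l|L}/\Gamma_{l|L}^{1/2}$, so that $\gamma_{L\cup\{l\}}-\gamma_L=w_{l|L}^2/2$. Differentiation gives
$$(\partial_s+2\gamma_Ls)G_L=-(2\pi)^{-1/2}\sum_{l\notin L}w_{l|L}\,G_{L\cup\{l\}}.$$
Solving these equations successively, we obtain
$$G_L=\sum G_{L_k}(0)\prod_{i=1}^k\Big(-\frac{w_{l_i|L_{i-1}}}{\sqrt{2\pi}}\Big)\,E(\gamma_{L_0},\dots,\gamma_{L_k}).\tag{4.2}$$
The sum is over $k\ge0$ and strictly increasing sequences with $L_0=L$ and $L_i=L_{i-1}\cup\{l_i\}$.

Let $\mathcal R$ be the ring of formal Laurent series in $r$ whose coefficients are Laurent polynomials in $s$ with degrees bounded above. Let $\mathcal F$ be its field of fractions. Part (a) of the next lemma adapts the minimal-relation argument used for iterated integrals in differential algebra; compare [5].

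**Lemma 4.1.** *Consider chains $\delta$ whose entries are power series.*

(a) *The expansions in $r$ of the functions $E(\delta)$, for distinct $\delta$, are linearly independent over $\mathcal F$.*

(b) *Every coefficient in the expansion of $E(\delta)$ lies in the real span of the functions $s^lE(\delta')$, where $l\ge0$ and $\delta'$ is a nonempty subsequence of $\delta(0)$.*

*Proof.* Derivatives are with respect to $s$. We need two facts about $f\in\mathcal F$ and a power series $c$.

First, $\partial_sf=csf$ with $c\ne0$ implies $f=0$. Indeed, $\mathcal R$ embeds in the field of Laurent series in $1/s$ over $\mathbf R((r))$, where differentiation lowers the degree.

Second, $\partial_sf-csf=-1$ has no solution if $c(0)\ne0$. Otherwise the leading coefficient of $f$ in $r$ would be a nonzero rational function $f_0(s)$ with $\partial_sf_0-c(0)sf_0$ constant. Such a function cannot have a finite pole, and comparison of degrees excludes polynomials.

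Suppose that a nontrivial relation exists. Choose one whose longest chains are as short as possible, and then as few as possible. Normalize the coefficient of one longest chain $\delta=(\delta_0,\dots,\delta_k)$ to 1, and apply $\partial_s+2\delta_0s$ using (4.1). This removes $\delta$ and introduces no chain of the same length. By minimality, all coefficients of the resulting relation vanish.

By the first fact, every longest chain in the original relation begins with $\delta_0$. If $k=0$, that relation reads $E(\delta_0)=0$, which is false. If $k\ge1$, let $f$ be its coefficient of $E(\delta_1,\dots,\delta_k)$, possibly zero. The corresponding new coefficient is
$$\partial_sf-2(\delta_1-\delta_0)sf+1,$$
which is nonzero by the second fact. This proves (a).

For (b), let $\mathcal P$ be the stated span and let $D=\partial_s+2\delta_0(0)s$. We have
$$D\{s^lE(\delta')\}=ls^{l-1}E(\delta')-2\{\delta_0'-\delta_0(0)\}s^{l+1}E(\delta')+s^lE(\delta_1',\dots).$$
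Also, $DE(\delta_0(0),\delta')=E(\delta')$ when $\delta_0'>\delta_0(0)$. Induction on the length of $\delta'$, and then on $l$, shows that $\mathcal P\subseteq D\mathcal P$. Since $\mathcal P$ contains the kernel of $D$, any $g$ with $Dg\in\mathcal P$ belongs to $\mathcal P$. Expand (4.1) in $r$. Induction on the length of $\delta$, and then on the power of $r$, gives (b). ∎

An *amplitude* is a finite sum of functions
$$r^kz^l\int_0^\infty e^{-z^2\sigma}V(r,\sigma)\,d\sigma,\qquad k,l\in\mathbf Z,\tag{4.3}$$
where $V$ is analytic on a neighborhood of $[-r_0,r_0]\times[0,\infty)$ and is bounded on that set by a polynomial in $\sigma$. We identify functions that agree for all small $r>0$. Amplitudes form a vector space over $\mathbf K$ that contains 1.

By Watson's lemma, an amplitude has an expansion $\sum_{l\le l_0}b_l(r)z^l$ as $z\to\infty$. After multiplication by a fixed power of $r$, all the $b_l$ are analytic and the expansion is uniform in $r$. Putting $z=s/r$ gives an expansion in $\mathcal R$, valid as $r\downarrow0$ uniformly on compact intervals of $s>0$.

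An amplitude with zero expansion is zero. To see this, note that division by $z^2$ corresponds to integration of $V$ in $\sigma$. The sum therefore reduces to two expressions (4.3), one for each parity of $l$. The $b_l$ determine the Taylor series at $\sigma=0$ of both functions $V$, and these functions are analytic.

### 4.2. Matching along a curve

Fix $\nu\in\{0,1,2\}$ and vectors $u,v$, with $u$ small if $\nu=0$. Put
$$x(r)=r^\nu(u+rv),\qquad\sqrt n=s\,r^{-\nu-1},\qquad z=s/r.\tag{4.4}$$
Then $nF_T(x(r))=s^2\lambda_T(r)$, where $\lambda_T=r^{-2\nu-2}F_T(x(r))\in\mathbf K$. We impose the following condition.

**(G1)** For every term and every $T$, each entry of $t^T(x(r))$ has a nonzero coefficient of $r^{\nu+1}$.

For fixed $u$, this excludes only finitely many affine hyperplanes of vectors $v$.

**Lemma 4.2.** *Under (G1), each function $e^{-na}n^{l/2}\partial^\alpha\bar\Phi$ in (2.1), restricted to (4.4), is a finite sum of amplitudes times functions $E(\lambda)$. The entries of each chain $\lambda$ are among the $\lambda_T$ of the same term.*

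*Proof.* A derivative of $\bar\Phi$ is a combination, with polynomial coefficients, of marginal densities on sets $L$ times conditional tail probabilities given $L$. The exponents of such a product are of the form $F_{L\cup T}$, and its multipliers are entries of $t^{L\cup T}$. So it suffices to treat undifferentiated tail probabilities.

Put $\eta=r^{-\nu}y(x(r))$, which is analytic in $r$, so that $\sqrt n\,y=z\eta$. Reversing the inequality in one coordinate preserves all exponents and changes only the sign of the corresponding multipliers. The two probabilities add up to one of lower dimension. By induction on dimension, we may therefore assume that at $r=0$ the vector $\Gamma_T^{-1}\eta_T$ is positive on a set $T'$ and zero on $B=T\setminus T'$.

Let $\beta=\Gamma_{BT'}\Gamma_{T'}^{-1}$ and $w=\eta_B-\beta\eta_{T'}$. Then $w=O(r)$, and $t=\Gamma_{T'}^{-1}\eta_{T'}$ is positive at $r=0$. Apart from an analytic factor in $r$, the function to be decomposed is
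$$z^{|T'|}e^{-nF_{T'}}\int_{\xi\ge0}e^{-z^2(t^{\mathrm T}\xi+\xi^{\mathrm T}\Gamma_{T'}^{-1}\xi/2)}\,\bar\Phi\big(z(w-\beta\xi);\Gamma_{B|T'}\big)\,d\xi.$$
If $T'$ is empty, (4.2) applies directly. Otherwise we subtract the value at $\xi=0$, in the manner of [2]:
$$\bar\Phi(z(w-\beta\xi))=\bar\Phi(zw)-z\sum_{l\in B}(\beta\xi)_l\int_0^1(\partial_l\bar\Phi)\big(z(w-\alpha\beta\xi)\big)\,d\alpha.$$

Each $-\partial_l\bar\Phi$ is a univariate normal density times a conditional tail probability of the same form in one fewer dimension. Take the value of this density at $\xi=0$ outside the integral. What remains of it changes $t$ by $O(r)$ and adds a nonnegative quadratic form in $\xi$. Repeat the subtraction on the conditional tail probability.

After at most $|B|$ steps we have a sum of functions $e^{-nF_{T'}}G_L(s)$, with $\theta=w/r$ and covariance matrix $\Gamma_{B|T'}$. Each is multiplied by a power of $z$ and by an integral
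$$\int_{[0,1]^{|L|}}\int_{\xi\ge0}p(\xi)\,e^{-z^2(\tilde t^{\mathrm T}\xi+\xi^{\mathrm T}\Omega\xi/2)}\,d\xi\,d\alpha.\tag{4.5}$$
Here $p$ is a homogeneous polynomial, $\tilde t$ is positive, $\Omega$ is positive definite, and all three are analytic in $(r,\alpha)$.

For a unit vector $e\ge0$, the expression in parentheses in (4.5) equals $\sigma$ at $\xi=\rho e$, where
$$\rho=\frac{2\sigma}{\tilde t^{\mathrm T}e+\{(\tilde t^{\mathrm T}e)^2+2\sigma e^{\mathrm T}\Omega e\}^{1/2}}.$$
In polar coordinates, (4.5) becomes $z^2\int_0^\infty e^{-z^2\sigma}V\,d\sigma$, with $V=k^{-1}\iint p(e)\rho^k\,de\,d\alpha$ and $k=|T'|+\deg p$. Thus (4.5) is an amplitude.

Finally, apply (4.2) and use $\lambda_{T'}+\gamma_L=\lambda_{T'\cup L}$. Each $w_{l|L}$ is a nonvanishing analytic multiple of $r^{-\nu-1}t_l^{T'\cup L\cup\{l\}}$. It is analytic in $r$, and is nonzero at $r=0$ by (G1). The resulting sequences are therefore chains. ∎

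Now fix disjoint sets $S,J\subseteq U$. We impose a second condition on the curve.

**(G2)** There are constants $c_k>0$ such that $\omega_k^S(x(r))\sim c_kr^\nu$ for $k\notin J$ and $\omega_k^S(x(r))\sim c_kr^{\nu+1}$ for $k\in J$. Moreover, with $\theta^*=-c_J$ and $\Gamma^*=\Sigma^S(x(0))_{J|S}$, the numbers
$$\gamma_L^*=\tfrac12\theta_L^{*\mathrm T}(\Gamma_L^*)^{-1}\theta_L^*,\qquad L\subseteq J,$$
are distinct.

**Lemma 4.3.** *Assume (G1) and (G2). Suppose that $A_n/P_n\to1$ along (4.4) as $r\downarrow0$, uniformly over those $s$ in a nondegenerate compact interval of $(0,\infty)$ for which $n$ is an integer. Let $S=S_0\subset\dots\subset S_p=S\cup J$ add the elements of $J$ one at a time, in any order. Then a single term has exponents $F_{T_0},\dots,F_{T_p}$ such that*
$$F_{T_i}(x(r))-I_{S_i}(x(r))=O(r^{2\nu+3}),\qquad0\le i\le p.\tag{4.6}$$

*Proof.* Decompose all terms by Lemma 4.2. The entries of a chain have a common polar part $\pi(r)$, so that $E(\lambda)=e^{-\pi(r)s^2}E(\delta)$ with $\delta$ a chain of power series. Group the summands by $\pi$. Let $\mathcal E_\pi$ be the real span of all $s^lE(\delta')$, where $l\in\mathbf Z$ and $\delta'$ is a nonempty subsequence of $\delta(0)$ for some chain in the group. An empty group has span zero.

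*Step 1: a basis with independent limits.* For each $\delta$ in a group, choose a $\mathbf K$-basis of the span of its amplitudes. Multiplying these by the corresponding $E(\delta)$ gives functions $g_1,\dots,g_\mu$ of $(r,s)$.

Their expansions are linearly independent over $\mathbf R((r))$. Indeed, by Lemma 4.1(a), a relation would give one among the expansions of the basis amplitudes for a single $\delta$. That is a linear system with coefficients $b_l\in\mathbf K$, so it would also have a nonzero solution in $\mathbf K$. This is impossible, because an amplitude with zero expansion is zero.

Multiply the $g_i$ by powers of $r$ to remove negative powers from their expansions. By independence, there are points $s_1,\dots,s_\mu$ at which the formal determinant $\det(g_i(r,s_j))$ is nonzero. If the limits $g_i(0,\cdot)$ satisfy a real linear relation, replace one $g_i$ involved in it by the corresponding combination divided by $r$. This lowers the order of the determinant by one, so the process stops.

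We obtain a basis whose members converge uniformly to linearly independent functions. These limits lie in $\mathcal E_\pi$ by Lemma 4.1(b). For each small $r>0$, the contribution of the group to $A_n$ is $e^{-\pi(r)s^2}$ times a real linear combination of this basis, whatever the coefficients in (2.1) are.

*Step 2: the limit of the true probability.* Write $r^{-2\nu-2}I_S(x(r))=\pi^*(r)+\delta^*(r)$, with $\pi^*$ the polar part. In (2.5), rescale $h_k$ by $\sqrt n\,\omega_k^S$ for $k\in S$. Dominated convergence gives, uniformly in $s$,
$$P_n(x(r))=c\,r^{|S|}e^{-\pi^*(r)s^2}\{g^*(s)+o(1)\},\qquad g^*(s)=s^{-|S|}e^{-\delta^*(0)s^2}\bar\Phi(s\theta^*;\Gamma^*),$$
with $c>0$.

*Step 3: $g^*$ belongs to $\mathcal E_{\pi^*}$.* Suppose not, and adjoin $g^*$ to the independent limits of that group. In the identity $A_n-P_n\{1+o(1)\}=0$, let $M_\pi(r)$ be the norm of the coefficient vector of each group, including the coefficient of $g^*$. Pass to a sequence $r\downarrow0$ along which each such vector is either always zero or has a convergent direction. Omitting the zero vectors, we get
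$$\sum_\pi M_\pi(r)\,e^{-\pi(r)s^2}\{h_\pi(s)+o(1)\}=0.\tag{4.7}$$
Each $h_\pi$ is a nonzero analytic function, and the group $\pi^*$ is present.

Choose more points in the interval than there are pairs of groups, avoiding the zeros of all $h_\pi$. Approximate each point by values of $s$ for which $n$ is an integer. For two groups, the logarithm of the ratio of their weights $M_\pi e^{-\pi(r)s^2}$ is affine in $s^2$, with slope tending to $\pm\infty$.

Pass to a subsequence along which all these logarithms converge in $[-\infty,\infty]$ at all chosen points. Each pair has a finite limit at no more than one point. At some point, therefore, one weight dominates all others. This contradicts (4.7).

*Step 4: identification of the chain.* Expand $g^*$ by (4.2). Since the $\gamma_L^*$ are distinct, the chain $(\delta^*(0)+\gamma^*_{S_i\setminus S})_{i=0}^p$ has a nonzero coefficient. By Step 3 and Lemma 4.1(a), it is a subsequence of $\delta(0)$ for a chain in the group $\pi^*$. That chain comes from a single term.

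Minimizing the Taylor expansion of $I$ at $x+\xi^S$ under the additional constraints in $L$ gives
$$r^{-2\nu-2}\{I_{S\cup L}(x(r))-I_S(x(r))\}=\gamma_L^*+O(r).$$
Equation (4.6) follows. ∎

### 4.3. Counting terms

A family of sets *shatters* $D$ if its intersections with $D$ include all subsets of $D$. We use the lemma of [13, 14, 15]: a family of subsets of an $m$-element set that shatters no set of size $k+1$ has at most $\sum_{i\le k}\binom mi$ members.

Fix $J\subseteq U$. Say that a term *covers* $S$ if one of its exponents has the same Taylor polynomial of degree two at zero as $I_S$, and the same coefficient of $x_ix_jx_k$ for every three-element set $\{i,j,k\}\not\subseteq J$.

**Lemma 4.4.** *Suppose that $\Sigma$ is diagonal and $\kappa_{ijk}\ne0$ for distinct $i,j,k$. The family covered by one term shatters no three-element set that is not contained in $J$.*

*Proof.* At first let $\Sigma$ be arbitrary. Let $P_S$ and $Q_T$ be $\Sigma_S^{-1}$ and $\Gamma_T(0)^{-1}$, padded with zeros. Put $Y=y'(0)$ and $\kappa(\tau)=\sum\kappa_{ijk}\tau_i\tau_j\tau_k/6$. By (2.3),
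$$I_S(x)=\tfrac12x^{\mathrm T}P_Sx-\kappa(P_Sx)+O(|x|^4).$$
With parenthesized superscripts denoting homogeneous parts, the cubic part of $F_T$ is
$$a^{(3)}(x)+y^{(2)}(x)^{\mathrm T}t-\tfrac12t^{\mathrm T}\Gamma^{(1)}(x)\,t,\qquad t=Q_TYx.$$
If $F_T$ and $I_S$ have equal quadratic parts, then $P_Sx=a''(0)x+Y^{\mathrm T}t$. Since $Y^{\mathrm T}$ has a left inverse, $t$ is a linear function of $(x,P_Sx)$ that does not depend on $S$ or $T$. The cubic part of $F_T-I_S$ is consequently
$$\kappa(P_Sx)+H(x,P_Sx),\tag{4.8}$$
where $H(x,\tau)$ is a cubic form of degree at most two in $\tau$, depending only on the term.

For diagonal $\Sigma$, we have $(P_Sx)_i=\epsilon_ix_i/\Sigma_{ii}$, where $\epsilon$ is the indicator of $S$. The coefficient of $x_ix_jx_k$ in (4.8) is then a multilinear polynomial in $\epsilon_i,\epsilon_j,\epsilon_k$. Its coefficient of $\epsilon_i\epsilon_j\epsilon_k$ is $\kappa_{ijk}/(\Sigma_{ii}\Sigma_{jj}\Sigma_{kk})\ne0$. It cannot vanish at all eight points of $\{0,1\}^3$. ∎

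*Proof of Theorem 2.* For each $S\subseteq U\setminus J$, use the curves (4.4) with $u\in W$, chosen as follows.

| Part | $\nu$ | $J$ | $W$ |
|---|---|---|---|
| 1 | 2 | empty | $\mathbf R^d$ |
| 2 | 1 | a fixed singleton $\{j\}$ | $\{u:u_j=0\}$ |
| 3 | 0 | a fixed set of size $p$ | a small connected neighborhood of zero in $\{u:\omega_J^S(u)=0\}$ |

Since $\omega^S$ is a coordinate system, the pairs satisfying (G1) and (G2) contain a nonempty open subset of $W\times\mathbf R^d$. In parts 1 and 2 we have $\sqrt n|x(r)|\sim s|u|/r$, while $n^{1/6}=s^{1/3}/r$ and $n^{1/4}=s^{1/2}/r$, respectively. A fixed interval of sufficiently small $s$ therefore lies in the required range. In part 3 any compact interval will do.

Fix an ordering of $J$ and apply Lemma 4.3. There are finitely many choices of a term and its exponents. For each choice, (4.6) is a finite system of analytic equations in $(u,v)$. Their solution sets cover an open set, so one system holds on all of $W\times\mathbf R^d$. For this choice, put $D=F_{T_i}-I_{S_i}$.

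- In part 1, $D(r^2u)=O(r^7)$ for all $u$, so $D=O(|x|^4)$.
- In part 2, take $v$ along the $j$th axis. Give $x_j$ weight two and the other variables weight one. All Taylor coefficients of $D$ of weight at most four vanish. These include all those of degree at most two and all squarefree cubic ones.
- In part 3, $D$ and its first two derivatives vanish on $W$. The tangent space of $W$ at zero is $\{x_J=0\}$. The Taylor polynomial of $D$ of degree three is therefore a cubic form in $x_J$ alone.

In every case, for each $S$ and each ordering of $J$, one term covers all the sets $S_i$.

In part 1, Lemma 4.4 shows that one term covers at most $1+d+\binom d2$ sets. All $2^d$ sets must be covered, which gives the bound.

In parts 2 and 3, identify $J$ with $\{1,\dots,p\}$, where $p=1$ in part 2. Fix a term. For $S\subseteq U\setminus J$, let $\mathcal O_S$ be the set of orderings for which the term covers all the $S_i$.

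The sets $S$ with $\mathcal O_S$ nonempty shatter no pair. Otherwise, since both $S$ and $S\cup J$ are covered, that pair together with an element of $J$ would be shattered. Hence there are at most $d-p+1$ such sets.

Call a pair in $J$ *free for $S$* if it occurs in both orders within $\mathcal O_S$. The sets $S_i$ then show all four patterns on that pair. A pair is free for at most one $S$, since two different sets $S$ would supply a third shattered coordinate outside $J$.

Let $e_{S,k}$ be the number of $i<k$ for which $\{i,k\}$ is free for $S$. Then $\sum_Se_{S,k}\le k-1$. An ordering is determined by the number of smaller elements preceding each $k$, and within $\mathcal O_S$ this number takes at most $1+e_{S,k}$ values. Summing over the $S$ with $\mathcal O_S$ nonempty,
$$\sum_S(|\mathcal O_S|-1)\le\sum_S\Big\{\prod_{k=1}^p(1+e_{S,k})-1\Big\}\le\prod_{k=1}^p\Big(1+\sum_Se_{S,k}\Big)-1\le p!-1.$$
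One term therefore accounts for at most $p!+d-p$ of the $2^{d-p}p!$ pairs consisting of a set and an ordering. This proves parts 2 and 3.

Finally, let $\Sigma$ be arbitrary. The argument for part 1 still shows that each $I_S$ agrees with some exponent up to $O(|x|^4)$. For a family $\mathcal S$ of sets, let $\mathcal V_{\mathcal S}$ be the linear space of cubic forms $\kappa$ for which some $H$, of degree at most two in $\tau$, makes (4.8) vanish for all $S\in\mathcal S$. It suffices to show that $\mathcal V_{\mathcal S}$ is proper whenever $|\mathcal S|>1+d(d+1)/2$.

Suppose that it contains every cubic form. Choose $x$ such that the points $P_Sx$, $S\in\mathcal S$, are distinct. On these points, every cubic form agrees with a polynomial of degree at most two. By induction on degree, so does every polynomial, and hence every function. The $d$ linearly independent quadratics $\tau_k(\Sigma\tau-x)_k$ vanish at all these points. Thus
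$$|\mathcal S|\le\binom{d+2}2-d=1+\frac{d(d+1)}2.\qquad∎$$

## 5. Three examples

The first example satisfies all the hypotheses of Theorem 2. Let the $j$th component of an observation be $\mathsf E-1+Z_j$. Here $\mathsf E$ is a standard exponential variable, and $Z$ is an independent centered normal vector with variances $d$ and covariances $-1$. The density is bounded, $\Sigma$ is $d+1$ times the identity, and every third cumulant equals 2. Table 1 lists the resulting numbers of terms.

**Table 1.** Least number of normal terms in the first example.

| Range of $\sqrt n\lvert x\rvert$ | $d=3$ | $d=4$ | $d=8$ | $d=16$ |
|---|---|---|---|---|
| $n^\gamma$, $\gamma<1/6$ | 1 | 1 | 1 | 1 |
| $n^\gamma$, $1/6\le\gamma<1/4$ | 2 | 2 | at least 7 | at least 479 |
| $n^\gamma$, $1/4\le\gamma<1/2$ | 2 | 2 | 16 | 2048 |
| small multiple of $n^{1/2}$ | at least 2 | at least 2 | at least 18 | at least 2731 |

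The second example shows that some condition on the cumulants is necessary. If the components are independent, the product of the $d$ univariate formulas of [10] is a single normal term. Its arguments are the signed roots of the marginal likelihood ratio statistics, and its covariance matrix is the identity. Hence $N_*=1$, however skewed the margins are.

The third example is the continuous unconditional formula of [9]. Its main part, including the cubic correction, is a factor $e^{-na(x)}$ times a combination of derivatives of one $d$-variate normal tail probability. Each of the other $d$ parts is such a factor times a multiple of a first derivative of a normal tail probability. The parameters are analytic, and the arguments have nonsingular Jacobian at the mean. The formula is thus a sum of $d+1$ normal terms.

Apply it to the distribution of the first example. For $d\ge7$ we have $d+1<2^{d-1}/d$, so its relative error does not tend to zero uniformly within $\varepsilon n^{1/4}$ standard deviations. In particular, the uniform bound $O(n^{-1})$ cannot hold on a compact set that has the mean in its interior. For $d\ge9$, Theorem 2(1) shows that uniform relative accuracy already fails within $\varepsilon n^{1/6}$ standard deviations, for every $\varepsilon>0$. Both conclusions persist under any change of coefficients or parameters that keeps the formula a sum of $d+1$ normal terms.
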